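# EXACT UNLEARNING FROM A BLACK-BOX TEACHER: A SHARP THRESHOLD AT THE NUMBER OF CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the predictions of a black-box teacher determine what it would have predicted without some of its training data. We consider a $K$-class softmax head trained with weight decay on hidden $d$-dimensional features, and find a sharp threshold. If $d\le K-1$, then for almost every feature map the soft labels already used for distillation determine the retrained teacher for every deletion request. Any student can then be unlearned exactly, with no noise and no new queries. If $d\ge K$, they determine no nonconstant property of the retrained teacher, and every exact mechanism must ignore the teacher. This holds for single-sample requests and arbitrarily stable teachers. Above the threshold, our reconstruction remains within a factor of two of the best possible and carries a computable error certificate.

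## 1 INTRODUCTION

A distilled student learns about a training sample both directly and through its teacher. To forget the sample, it should resemble a student distilled from a teacher that never saw it. This is difficult when the teacher is a black box that cannot be retrained.

Anonymous (2027) formalize this problem and propose CKDU. Their method treats the retrained teacher as unobservable, bounds its distance from the original teacher by algorithmic stability, and covers the difference with Gaussian noise. The noise grows with the number of deleted samples.

Their motivating example suggests a different question. A student that sees two of three classes recovers the third from the teacher's soft labels. If soft labels reveal this much, do they also reveal the retrained teacher?

Consider a three-class teacher that is a weight-decayed linear head on two hidden features. Our results show that its soft labels generically determine the retrained teacher exactly, even when a whole class is deleted. Now give the teacher a third hidden feature. Exact unlearning of even one sample then forces the student to discard the teacher altogether.

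The positive result has a short explanation. Logits reveal the features only up to a linear map, and retraining with weight decay depends on that map. But the distiller also knows the true labels, and hence the teacher's residuals. The optimality condition then fixes the map up to a rotation, which retraining ignores. Most of our work goes into the converse.

- We give a mechanism that achieves $(0,0)$-unlearning when $d\le K-1$, for every student algorithm and forget set. It needs neither $d$ nor the weight decay.
- We prove that when $d\ge K$, exact unlearning makes the student's law independent of the teacher. An approximate certificate for one sample hides the entire teacher at a fixed multiple of the budget.
- In any dimension, we bound the reconstruction error by the part of the features that the outputs leave unexplained. We also treat incomplete optimization and a class of SGD teachers.

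## 2 Related Works

Certified unlearning usually assumes access to the model being corrected (Guo et al., 2020; Sekhari et al., 2021). PURGE unlearns exactly in distillation by retraining parts of the teacher (Quan et al., 2025). Corrections to the logits approximate retraining (Baumhauer et al., 2020; Dine & Furon, 2026). To our knowledge, CKDU is the only earlier certificate for a fixed black-box teacher. Radić et al. (2026) obtain lower bounds from datasets that give the same model before deletion and different models after it. In our setting the data are known and the features are hidden, and we rule out recovering any function of the retrained model.

Carlini et al. (2024) and Finlayson et al. (2024) recover an output layer from logits up to a linear map when the outputs outnumber the features. For normalized features, fitting an ellipsoid to $\Theta(d^2)$ outputs reduces the ambiguity to a rotation (Carlini et al., 2024; Finlayson et al., 2025). We borrow that idea in Prop. 5.6(b). Our main construction needs no normalization and works with as few as $K$ samples.

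Stationarity has been used to infer hyperparameters (Wang & Gong, 2018) and training data (Haim et al., 2022). Our identity (3) is an output-side form of the one studied by Boix-Adserà et al. (2025). The resulting kernel is of Nyström type (Williams & Seeger, 2001). Our converse composes flows of vector fields, as in geometric control (Sussmann, 1973).

## 3 Problem formulation

Let $\mathcal X$ be a finite input space. Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ have distinct inputs and labels in $\{1,\dots,K\}$, and put $k=K-1\ge1$. We identify $\{z\in\mathbb R^K:\sum_j z_j=0\}$ isometrically with $\mathbb R^k$. A softmax prediction determines its centered logit vector in this space.

The teacher has a hidden feature map $\varphi:\mathcal X\to\mathbb R^d$, such as a proprietary frozen backbone. On a dataset $S$ it learns

$$W_S=\arg\min_{W\in\mathbb R^{d\times k}}\ \sum_{(x,y)\in S}-\log\operatorname{softmax}(W^\top\varphi(x))_y+\frac\nu2\|W\|_F^2, \tag{1}$$

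where $\nu>0$ is fixed. It predicts $f_S(x)=\operatorname{softmax}(W_S^\top\varphi(x))$. "Almost every $\varphi$" refers to Lebesgue measure on $(\mathbb R^d)^{\mathcal X}$.

A request deletes a set $\mathcal D_u$ of $m$ samples and leaves $\mathcal D_r$. For a distillation algorithm $\mathcal A_S$, the retraining reference is $\mathcal A_S(\mathcal D_r,f_{\mathcal D_r})$. It uses the teacher's predictions on the retained inputs.

Two laws $P,Q$ are $(\varepsilon,\delta)$-indistinguishable if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. We follow Anonymous (2027, Def. 3.1).

**Definition 3.1.** A mechanism $\mathcal U$ with certifying algorithm $\overline{\mathcal A}$ is $(\varepsilon,\delta)$-certified for a request at $\varphi$ if the student parameters $\mathcal U(\mathcal D,\mathcal D_u,f_{\mathcal D})$ and $\overline{\mathcal A}(\mathcal D_r,f_{\mathcal D_r})$ have $(\varepsilon,\delta)$-indistinguishable laws. It is *exact* if $\varepsilon=\delta=0$.

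Both algorithms may be randomized and may query their teacher everywhere. Neither sees $\varphi$. We omit the deployed student from the arguments because $\mathcal U$ can regenerate it.

## 4 METHODOLOGY

Write $W=W_{\mathcal D}$ and $z(x)=W^\top\varphi(x)$. The residual of sample $i$ is $r_i=e_{y_i}-f_{\mathcal D}(x_i)\in\mathbb R^k$. Let $\Phi,Z,R$ have rows $\varphi(x_i)^\top,z(x_i)^\top,r_i^\top$. The matrices $Z$ and $R$ are observable. The optimality condition of (1) is

$$\nu W=\Phi^\top R. \tag{2}$$

Multiplying by $W^\top$ gives

$$B:=Z^\top R=\nu W^\top W. \tag{3}$$

We use $B$ to build substitute features, and retrain a *shadow teacher* on them. Below, $B^+$ is the pseudoinverse.

**Algorithm 1** Shadow re-distillation.

**Require:** $\mathcal D$, $\mathcal D_u$, the teacher's soft labels on $\mathcal D$, and $\mathcal A_S$.

1. Form $Z$, $R$ and $B=Z^\top R$.
2. Set $\widehat\varphi(x)=(B^+)^{1/2}z(x)$.
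3. Solve (1) on $\mathcal D_r$ with features $\widehat\varphi$ and weight decay $1$. Call the predictor $\widehat f$.
4. **return** $\mathcal A_S(\mathcal D_r,\widehat f)$.

Steps 1 and 2 take $O(nK^2+K^3)$ operations and serve all requests.

## 5 Theoretical Principles

We first identify what the algorithm computes. Let $V=\operatorname{col}(W)$, and let $\Pi$ be the orthogonal projection onto $V$.

**Lemma 5.1** (The shadow teacher). *The predictor $\widehat f$ is the teacher obtained by solving (1) on $\mathcal D_r$ with features $\Pi\varphi$ and weight decay $\nu$.*

**Theorem 5.2** (Exact unlearning below the threshold). *If $\operatorname{rank}W=d$, then $\widehat f=f_{\mathcal D_r}$ for every $\mathcal D_u\subseteq\mathcal D$. Algorithm 1 then has exactly the law of the retraining reference, for every $\mathcal A_S$. If $d\le K-1$ and every class occurs in $\mathcal D$, the rank condition holds for almost every $\varphi$.*

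*Proof.* Both statements are proved in App. B. □

When $d\ge K$, some feature direction lies outside $V$. One might still hope to recover a coarse summary of the retrained teacher, especially when $\nu$ is large and one deletion changes little. Our main result excludes every such summary.

**Theorem 5.3** (Nothing is recoverable above the threshold). *Let $d\ge K$ and $\nu>0$. Fix $\mathcal D_r$ containing every class, and suppose at least two inputs lie outside it. Let $\mathcal B=\{\varphi:\|\varphi(x)\|<1\text{ for all }x\}$. There is an open set $\mathcal O\subset\mathcal B$ of full measure, and for each compact $\mathcal C\subset\mathcal O$ an integer $J$, with the following property.*

*Suppose $(\mathcal U,\overline{\mathcal A})$ is $(\varepsilon,\delta)$-certified, at almost every $\varphi\in\mathcal B$, for every single-sample request that leaves $\mathcal D_r$. Let $P_\varphi$ be the law of $\overline{\mathcal A}(\mathcal D_r,f_{\mathcal D_r})$. Then:*

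*(a) For almost every pair $\varphi,\varphi'\in\mathcal C$, the laws $P_\varphi$ and $P_{\varphi'}$ are $(J\varepsilon,Je^{J\varepsilon}\delta)$-indistinguishable.*

*(b) If $\varepsilon=\delta=0$, then $P_\varphi$ is the same for almost every $\varphi\in\mathcal B$. This also holds for any $\varepsilon$ if $\overline{\mathcal A}$ is deterministic and $\delta<1/2$.*

*Proof.* See App. C. □

The mechanism may know $d$ and $\nu$, and $J$ depends on neither the mechanism nor its budget. Part (b) shows that a randomized reference, as used by CKDU, is necessary above the threshold. By Thm. 5.2 it is unnecessary below it.

Approximate recovery remains possible. Suppose $\nu$ is known and $\|\varphi(x)\|\le1$, with features in any Hilbert space. Put $\widehat r_i=e_{y_i}-\widehat f(x_i)$ on $\mathcal D_r$ and $\widehat r_i=0$ on $\mathcal D_u$. The following quantities are observable:

$$\tau_i^2=1-\nu\,z(x_i)^\top B^+z(x_i),\qquad \tau=\max_i\tau_i,\qquad E=\sum_{i=1}^n\tau_i\|\widehat r_i-r_i\|.$$

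Let $\widehat D_{\rm TV}$ denote total variation between predictions, averaged over $\mathcal D_r$.

**Theorem 5.4** (A certificate in any dimension). *We have*

$$\widehat D_{\rm TV}(\widehat f,f_{\mathcal D_r})\ \le\ \varepsilon_{\rm sh}:=\frac{\tau E}{2\sqrt2\,\nu}\ \le\ \tau^2\Big(1+\sqrt{\tfrac{n}{8\nu}}\Big)\frac m{2\nu}. \tag{4}$$

*Moreover, fix the request and the observed $f_{\mathcal D}$. Over all feature maps into a unit ball that produce $f_{\mathcal D}$, the worst-case error of $\widehat f$ is at most twice that of any black-box estimator.*

For comparison, the usual stability argument bounds the error of the uncorrected teacher by $m/(2\nu)$. For strongly regularized teachers, with $\nu\gtrsim n$, (4) improves this by a factor of order $\tau^2$.

To certify the student we use Anonymous (2027, Thm. 5.1). Suppose the student loss is $\beta_S$-smooth, its logit Jacobian is bounded by $B_J$, and the distillation weight is $\lambda$. Then two gradient descent runs from the same initialization, with teachers $p$ and $p'$, end within distance $\Lambda\widehat D_{\rm TV}(p,p')$. Here $\Lambda=2\lambda B_J\sum_t\eta_t\prod_{j>t}(1+\eta_j\beta_S)$, and $\eta_t$ are the step sizes.

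**Corollary 5.5.** *Under these student assumptions, fix a tolerance $\kappa$ in advance. Add to the output of Algorithm 1 Gaussian noise calibrated to $(\varepsilon,\delta)$ and sensitivity $\Lambda\kappa$. The release is $(\varepsilon,\delta)$-certified on every instance with $\varepsilon_{\rm sh}\le\kappa$.*

*Proof.* Thm. 5.4 and Cor. 5.5 are proved in App. D. □

Finally, we relax the requirement that the teacher has converged.

**Proposition 5.6.** *Let $d\le K-1$.*

*(a) Suppose the gradient of (1) at the deployed head $W$ has norm at most $\zeta$, and its $d$-th singular value $s>0$ satisfies $s\ge2\zeta/\nu$. Replace $B$ by the symmetric part of $Z^\top RZ^+Z$. Then for every request, $\widehat f$ has logits $\widehat W^\top\varphi(x)$ with*

$$\|\widehat W-W_{\mathcal D_r}\|_F\le\frac{2\zeta}{\nu s}\|W_{\mathcal D_r}\|_F.$$

*(b) Suppose instead that the head is trained by single-sample SGD on cross-entropy, from a known nondegenerate centered isotropic Gaussian initialization law, with a known finite schedule of steps $0\le\alpha_t<2$. Suppose the features have unit norm and the matrices $\varphi(x_i)\varphi(x_i)^\top$ span the symmetric matrices. Then, from the soft labels on $\mathcal D$, one can sample exactly from the retraining reference for every request.*

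*Proof.* See App. E. □

The relative error in (a) does not grow with $m$. The teachers in (b) satisfy the Lipschitz, smoothness and SGD assumptions of CKDU, so for them its noise can be removed entirely.

## 6 Conclusion

For a regularized softmax head, the number of classes decides whether the retrained teacher can be observed. With more classes than hidden features, the original soft labels generically determine every retrained teacher. With at least as many features as classes, exact unlearning requires giving up the teacher.

## Limitations Statement

The threshold concerns linear heads on frozen features, with weight decay unchanged by deletion. It does not cover trained hidden layers, including those in the main experiments of Anonymous (2027). We assume full probability vectors and exact arithmetic. The constant $J$ is not explicit. Cor. 5.5 makes no claim about instances that fail its test. We report no experiments.

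## References

Anonymous. Certified unlearning for distilled teacher-student models with a black-box teacher. Under review, ICLR, 2027.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.

T. Baumhauer, P. Schöttle, and M. Zeppelzauer. Machine unlearning: Linear filtration for logit-based classifiers. arXiv:2002.02730, 2020.

E. Boix-Adserà, N. Mallinar, J. B. Simon, and M. Belkin. The Features at Convergence Theorem. arXiv:2507.05644, 2025.

N. Carlini et al. Stealing part of a production language model. *ICML*, 2024.

V. Dine and T. Furon. Behavioral guarantees for proxy-based unlearning. arXiv:2605.10680, 2026.

M. Finlayson, X. Ren, and S. Swayamdipta. Logits of API-protected LLMs leak proprietary information. *COLM*, 2024.

M. Finlayson, X. Ren, and S. Swayamdipta. Every language model has a forgery-resistant signature. arXiv:2510.14086, 2025.

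C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.

N. Haim, G. Vardi, G. Yehudai, O. Shamir, and M. Irani. Reconstructing training data from trained neural networks. arXiv:2206.07758, 2022.

Y. Quan, Z. Li, and G. Montana. Efficient verified unlearning for distillation. *NeurIPS*, 2025.

L. Radić, V. Singhal, and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget. *NeurIPS*, 2021.

H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. AMS*, 180, 1973.

J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

B. Wang and N. Z. Gong. Stealing hyperparameters in machine learning. *IEEE S&P*, 2018.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS 13*, 2001.

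# APPENDIX

## A RANK OF THE TRAINED HEAD

The Hessian $H$ of (1) is a self-adjoint operator on $\mathbb R^{d\times k}$ with $H\succeq\nu I$. By the implicit function theorem, $W_S$ is real analytic in the features.

**Lemma A.1.** *Let $S$ contain every class.*

*(i) For any strictly positive predictions $p_i$, the matrix $R$ with rows $(e_{y_i}-p_i)^\top$ has rank $k$.*

*(ii) The feature maps with $\operatorname{rank}W_S<\min(d,k)$ form a closed set. It is a finite union of submanifolds of codimension at least $|d-k|+1$.*

*Proof.* (i) If $Rc=0$, then $c_{y_i}=\langle p_i,c\rangle$ for all $i$. Choose $i$ whose label maximizes $c$. Since $p_i>0$, the vector $c$ is constant. It is centered, so it is zero.

(ii) Suppose $W=W_S$ has rank $\rho<\min(d,k)$. The normal space at $W$ to the manifold of rank-$\rho$ matrices is $\{A:W^\top A=0,\ AW^\top=0\}$. It has dimension $(d-\rho)(k-\rho)\ge|d-k|+1$.

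For a nonzero normal vector $A$, perturb the features in the direction $\dot\Phi=R(R^\top R)^{-1}A^\top$. Then $\dot\Phi W=0$ and $\dot\Phi^\top R=A$. Differentiating (2) gives $\dot W=H^{-1}A$, so $\langle A,\dot W\rangle>0$.

Thus no nonzero normal vector is orthogonal to the image of the derivative of $\Phi\mapsto W_S$. This map is therefore transverse to each such rank manifold, and each preimage is a submanifold of the same codimension. Closedness follows from continuity. □

## B EXACT RECOVERY

*Proof of Lemma 5.1.* By (3),

$$\langle\widehat\varphi(x),\widehat\varphi(x')\rangle=\nu^{-1}\varphi(x)^\top W(W^\top W)^+W^\top\varphi(x')=\nu^{-1}\langle\Pi\varphi(x),\Pi\varphi(x')\rangle. \tag{5}$$

So $\widehat\varphi$ and $\nu^{-1/2}\Pi\varphi$ differ by a linear isometry of their spans. The columns of the minimizer of (1) lie in the span of the features, so this isometry preserves predictions. Rescaling the head converts features $\nu^{-1/2}\Pi\varphi$ with weight decay $1$ into features $\Pi\varphi$ with weight decay $\nu$. □

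*Proof of Theorem 5.2.* If $\operatorname{rank}W=d$, then $\Pi=I$, and Lemma 5.1 gives $\widehat f=f_{\mathcal D_r}$. The student algorithm therefore receives the same inputs as under retraining. For $d\le k$, Lemma A.1(ii) shows that the rank condition fails only on a null set. □

## C PROOF OF THEOREM 5.3

We construct motions of the features that leave unchanged either the teacher seen by $\overline{\mathcal A}$ or a teacher seen by $\mathcal U$. We then show that these motions connect almost all feature maps.

### C.1 Setup and invisible motions

Let $\Phi_r$, $W_r$ and $R_r$ be the features, head and residuals of the teacher trained on $\mathcal D_r$. Let $L_r$ be its objective, and let $H=\nabla^2L_r(W_r)$.

Write $W^{g,y}$ for the head obtained by adding one sample with feature $g$ and label $y$. Under this head, let $r$ be the residual of the added sample and $\bar R$ the residual matrix of the retained samples. All three are analytic in $(\Phi_r,g)$, and

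$$\nabla L_r(W^{g,y})=\nu W^{g,y}-\Phi_r^\top\bar R=gr^\top. \tag{6}$$

By Lemma A.1(i), $\bar R$ and $R_r$ have rank $k$.

Let $S$ be $\mathcal D_r$ or a one-sample extension of it, with residuals $r_i$ under $W_S$. Suppose $a:\mathcal X\to\mathbb R$ and $v\in\mathbb R^d$ satisfy

$$W_S^\top v=0,\qquad \sum_{i\in S}a(x_i)r_i=0. \tag{7}$$

Replacing $\varphi(x)$ by $\varphi(x)+t\,a(x)v$ preserves the logits of $W_S$ and equation (2). It therefore preserves $f_S$ on all of $\mathcal X$.

Call a smooth vector field on $\mathcal B$ *invisible* if its flow preserves $f_S$ for one such $S$. Any smooth field whose values have the form $a(\cdot)v$ and satisfy (7) for a fixed $S$ is invisible. So is the field of any rotation of feature space. A *move* is the local flow of an invisible field for a fixed time. A *chain* is a finite composition of moves. Chains are local diffeomorphisms, and their inverses are chains.

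To choose $v$ smoothly, we use the polynomial matrix

$$M(W)=\det(W^\top W)I-W\operatorname{adj}(W^\top W)W^\top.$$

It satisfies $W^\top M(W)=0$. When $W$ has rank $k$, it is a positive multiple of the projection onto $\operatorname{col}(W)^\perp$.

### C.2 Moving the features outside the retained set

Fix $\Phi_r$ with $\operatorname{rank}W_r=k$. Since $d>k$, there is a unit vector $v_0\perp\operatorname{col}(W_r)$. Define an operator $Q$ on $\mathbb R^k$ by

$$Qc=\big(H^{-1}[v_0c^\top]\big)^\top v_0.$$

Since $\langle c',Qc\rangle=\langle v_0c'^\top,H^{-1}[v_0c^\top]\rangle$, this operator is symmetric and positive definite.

For $W$ near $W_r$, let $v(W)$ be the projection of $v_0$ onto $\operatorname{col}(W)^\perp$, and put

$$q(W)=W_r^\top v(W)=-(W-W_r)^\top v(W). \tag{8}$$

Let $\bar e_y=e_y-\mathbf 1/K$. At $g=0$ we have $W^{g,y}=W_r$ and $r=\bar e_y$. Differentiating (6) gives

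$$q(W^{sv_0,y})=-sQ\bar e_y+O(s^2). \tag{9}$$

The vectors $Q\bar e_y$ span $\mathbb R^k$. Hence, for small $s\ne0$, the vectors $v(W^{sv_0,y})$ together with $\ker W_r^\top$ span $\mathbb R^d$. It follows that

$$G(\Phi_r)=\Big\{g:\ \det\Big(M(W_r)+\sum_yM(W^{g,y})\Big)\ne0\Big\}$$

is nonempty. By analyticity, its complement is null.

Let $x\ne x'$ be inputs outside $\mathcal D_r$, with $\varphi(x')\in G(\Phi_r)$. Consider the fields that change only $\varphi(x)$, along a column of $M(W_r)$ or of some $M(W^{\varphi(x'),y})$. They are invisible by (7), because $x$ is outside the relevant training set. Their values span $\mathbb R^d$ and do not depend on $\varphi(x)$. We conclude:

(∗) *A chain of these moves takes $\varphi(x)$ to any point of the open unit ball and changes no other feature.*

### C.3 Moving the retained features

Fix two inputs $x^1,x^2$ outside $\mathcal D_r$, and write $g=\varphi(x^1)$. For a label $y$ and constants $b\in\mathbb R^{|\mathcal D_r|}$, $t\in\mathbb R$ and $w\in\mathbb R^d$, set

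$$v=M(W^{g,y})w,\qquad a_r=(I-\bar R\bar R^+)b-t\bar R(\bar R^\top\bar R)^{-1}r.$$

Let $a$ equal $a_r$ on the retained inputs, $t$ at $x^1$, and zero elsewhere. Then $\bar R^\top a_r+tr=0$, so (7) holds for $S=\mathcal D_r\cup\{(x^1,y)\}$. This defines an invisible field whose retained component is $a_rv^\top$.

**Lemma C.1.** *Suppose $\operatorname{rank}W_r=k$. The matrices $a_rv^\top$, over all $y,b,t,w$ and $\|g\|<1$, together with the matrices $\Phi_rA$ for skew-symmetric $A$, span $\mathbb R^{|\mathcal D_r|\times d}$.*

*Proof.* Let $N$ be orthogonal to all these matrices. The function $g\mapsto a_r^\top Nv$ is analytic, so it vanishes for all $g\in\mathbb R^d$. Varying $b$ and $t$ shows that, whenever $W^{g,y}$ has rank $k$ and $v\perp\operatorname{col}(W^{g,y})$,

$$Nv=\bar Rc\quad\text{for some }c\perp r. \tag{10}$$

We deduce that $N=0$ in three steps.

*Step 1: $N=R_rCW_r^\top$ with $C$ symmetric.* Take $g=0$. Then $\bar R=R_r$ is injective, so the vector $c$ in (10) does not depend on $y$. It is orthogonal to every $\bar e_y$, and hence is zero. Thus $N$ vanishes on $\ker W_r^\top$, and $N=N_0W_r^\top$ for some $N_0$.

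Next take $g=sv_0$ and $v=v(W^{g,y})$ in (10). Divide by $s$ and let $s\to0$. By (9) and the constant rank of $\bar R$, we get $N_0Q\bar e_y\in\operatorname{col}(R_r)$ for all $y$. Hence $N_0=R_rC$ for a $k\times k$ matrix $C$.

Orthogonality to every $\Phi_rA$ says that $\Phi_r^\top N=\nu W_rCW_r^\top$ is symmetric. Since $W_r$ has rank $k$, the matrix $C$ is symmetric.

*Step 2: a quadratic constraint.* Let $W=W^{g,y}$ be near $W_r$, and take $v=v(W)$ and $q=q(W)$. By Step 1, (10) and (6),

$$\nu\,q^\top Cq=v^\top\Phi_r^\top Nv=v^\top\Phi_r^\top\bar Rc=v^\top(\nu W-gr^\top)c=0. \tag{11}$$

*Step 3: adding a confidently classified sample.* Fix $y\ne j$. Let $h$ be any vector such that $W_r^\top h$ has its unique largest coordinate at $y$ and its unique second largest at $j$. Take $g=th$ with label $y$, write $W=W^{g,y}$, and let $t\to\infty$.

The gradient of the enlarged objective at $W_r$ has norm $O(te^{-\gamma t})$ for some $\gamma>0$. Strong convexity gives $t\|W-W_r\|_F\to0$. The added sample therefore has logits $tW_r^\top h+o(1)$, and

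$$r=\theta_t\,(e_y-e_j+o(1)),$$

where $\theta_t>0$ is its predicted probability of class $j$. By (6),

$$\frac{W-W_r}{t\theta_t}\longrightarrow H^{-1}[h(e_y-e_j)^\top].$$

By (8) and (11), the quadratic form of $C$ vanishes at $\big(H^{-1}[h(e_y-e_j)^\top]\big)^\top v_0$.

A vector $h_0$ with the required ordering exists because $W_r^\top$ is onto. The vector $h=v_0+\eta h_0$ has the same ordering for every $\eta>0$. Letting $\eta\to0$ yields

$$(e_y-e_j)^\top QCQ\,(e_y-e_j)=0\qquad\text{for all }y\ne j.$$

Polarization in the basis $\{e_y-e_K\}_{y<K}$ gives $QCQ=0$. Hence $C=0$ and $N=0$. □

### C.4 Connecting almost all teachers

Define

$$\mathcal O=\{\varphi\in\mathcal B:\ \operatorname{rank}W_r=k\ \text{ and }\ \varphi(x^1),\varphi(x^2)\in G(\Phi_r)\}.$$

This set is open. It has full measure by Lemma A.1, App. C.2 and Fubini's theorem.

**Lemma C.2.** *(i) Near each $\varphi\in\mathcal O$ there is a smooth family of chains $\Gamma_t$, indexed by $t$ near $0$ in $\mathbb R^{d|\mathcal X|}$, with a fixed number of moves. It satisfies $\Gamma_0=\mathrm{id}$, and $t\mapsto\Gamma_t(\varphi)$ is a local diffeomorphism.*

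*(ii) Any two points of $\mathcal O$ are joined by a chain.*

*Proof.* (i) For a chain $T$ and an invisible field $\xi$, consider the family $T^{-1}\circ\exp(s\xi)\circ T$, where $\exp(s\xi)$ is the flow of $\xi$. We claim that the velocities of these families at $\varphi$, at $s=0$, span the tangent space.

With $T=\mathrm{id}$, App. C.2 supplies every direction supported outside $\mathcal D_r$, and the rotations supply retained components $\Phi_rA$. For any $\|g\|<1$, (∗) gives a chain $T$ that takes $\varphi(x^1)$ to $g$. As a map, $T$ changes only that coordinate, so conjugation by $T$ preserves retained components. We thus obtain velocities with every retained component in Lemma C.1, which proves the claim.

Choose families whose velocities form a basis, and compose them with separate time parameters. The inverse function theorem gives (i).

(ii) Being joined by a chain is an equivalence relation on $\mathcal O$, and its classes are open by (i). Two points with the same $\Phi_r$ are equivalent. Indeed, apply (∗) with $x'=x^2$ to move $\varphi(x^1)$ to its target, and then with $x'=x^1$ to move the remaining features.

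The classes therefore project to disjoint open sets. These cover the set of $\Phi_r$ in the product of open unit balls for which $\operatorname{rank}W_r=k$. By Lemma A.1(ii), that set is obtained from a convex open set by removing a closed finite union of submanifolds of codimension at least two. It is connected, so there is only one class. □

### C.5 Completing the proof

There are finitely many single-sample requests, so all certificates hold outside one null set. Consider a move whose endpoints avoid this set. If it preserves $f_{\mathcal D_r}$, it preserves $P_\varphi$. Otherwise it preserves the input to $\mathcal U$ for some request. The reference laws at its endpoints are then both $(\varepsilon,\delta)$-indistinguishable from one common law.

Consequently, a chain of $\ell$ moves whose successive endpoints avoid the null set joins laws that are $(2\ell\varepsilon,\,2\ell e^{2\ell\varepsilon}\delta)$-indistinguishable.

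Fix $\varphi_0,\varphi_1\in\mathcal O$. Take a chain $T$ from $\varphi_0$ to $\varphi_1$, and the family $\Gamma_t$ at $\varphi_1$. The map

$$(\varphi,t)\longmapsto\big(\varphi,\ \Gamma_t(T\varphi)\big)$$

is a local diffeomorphism onto a neighborhood of $(\varphi_0,\varphi_1)$. For each fixed $t$, every partial chain is a local diffeomorphism. So all successive endpoints avoid the null set for almost every $\varphi$. By Fubini's theorem, the bound above holds for almost every pair in this neighborhood.

The neighborhood and the chain length do not depend on the mechanism or the budget. Covering $\mathcal C\times\mathcal C$ by finitely many such neighborhoods proves (a).

For $\varepsilon=\delta=0$, exhausting $\mathcal O$ by compact sets proves (b). Now let $\overline{\mathcal A}$ be deterministic and $\delta<1/2$. A law that is indistinguishable from a point mass gives that point probability at least $1-\delta>1/2$. Two point masses that are indistinguishable from one common law are therefore equal. Each move with endpoints outside the null set then preserves $P_\varphi$, and the same covering argument applies. □

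## D THE CERTIFICATE IN ANY DIMENSION

Let $p,p'$ have logits $z,z'$ and total variation distance $t$. We use Pinsker's inequality and two elementary bounds:

$$\langle p-p',z-z'\rangle=D_{\rm KL}(p\|p')+D_{\rm KL}(p'\|p)\ge4t^2,$$

$$\langle p-p',h\rangle\le\sqrt2\,t\|h\|,\qquad \|p-p'\|^2\le2t^2. \tag{12}$$

*First inequality in (4).* Put $\varphi_i=\varphi(x_i)$ and $\psi_i=(I-\Pi)\varphi_i$. By (5), $\|\psi_i\|\le\tau_i$. By (2), $\sum_i\psi_ir_i^\top=0$.

By Lemma 5.1, $\widehat f$ has a head $\widehat W$ with columns in $V$, and $\nu\widehat W=\sum_i\Pi\varphi_i\widehat r_i^\top$. The gradient of the true retained objective at $\widehat W$ is therefore

$$-\sum_i\psi_i\widehat r_i^\top=-\sum_i\psi_i(\widehat r_i-r_i)^\top.$$

Its norm is at most $E$. By strong convexity, $A=W_{\mathcal D_r}-\widehat W$ satisfies $\|A\|_F\le E/\nu$.

For retained $i$, let $\Delta_i=f_{\mathcal D_r}(x_i)-\widehat f(x_i)$ and $t_i=\|\Delta_i\|_1/2$. Subtracting the two optimality conditions and projecting onto $V$ gives $\nu\Pi A=-\sum_{\mathcal D_r}\Pi\varphi_i\Delta_i^\top$. Hence $\sum_{\mathcal D_r}\langle\Delta_i,A^\top\Pi\varphi_i\rangle\le0$. By Pinsker's inequality and (12),

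$$4\sum_{\mathcal D_r}t_i^2\le\sum_{\mathcal D_r}\langle\Delta_i,A^\top\varphi_i\rangle\le\sum_{\mathcal D_r}\langle\Delta_i,A^\top\psi_i\rangle\le\frac{\sqrt2\,\tau E}{\nu}\sum_{\mathcal D_r}t_i.$$

Cauchy–Schwarz bounds the mean of the $t_i$ by $\varepsilon_{\rm sh}$.

*Second inequality in (4).* Now put $A=W-\widehat W$, whose columns lie in $V$. Subtracting the optimality conditions and pairing with $A$ gives

$$\nu\|A\|_F^2+\sum_{\mathcal D_r}\langle f_{\mathcal D}(x_i)-\widehat f(x_i),A^\top\varphi_i\rangle=\sum_{\mathcal D_u}\langle r_i,A^\top\varphi_i\rangle\le\sqrt2\,m\|A\|_F.$$

The sum on the left is thus at most $m^2/(2\nu)$. By Pinsker's inequality and (12), $\sum_{\mathcal D_r}\|\widehat r_i-r_i\|^2\le m^2/(4\nu)$. It follows that $E\le\tau m\big(\sqrt2+\tfrac12\sqrt{n/\nu}\big)$, which proves (4).

For the comparison stated after the theorem, strong convexity gives $\|W-W_{\mathcal D_r}\|_F\le\sqrt2m/\nu$. The same two inequalities turn this into the bound $m/(2\nu)$.

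*Factor two.* This is the usual argument for interpolatory algorithms (Traub et al., 1988). The feature map $\Pi\varphi$ lies in the unit ball and satisfies (2) with the same $W$ and $R$. It therefore produces the observed $f_{\mathcal D}$, and its retrained teacher is $\widehat f$.

Let $f'$ be the retrained teacher of any other consistent feature map. A black-box estimator $\widetilde f$ has the same law in both cases, and

$$\widehat D_{\rm TV}(\widehat f,f')\le\mathbb E\,\widehat D_{\rm TV}(\widetilde f,\widehat f)+\mathbb E\,\widehat D_{\rm TV}(\widetilde f,f').$$

The right side is at most twice the worst-case error of $\widetilde f$. This completes the proof of Thm. 5.4. □

*Proof of Corollary 5.5.* Let $\overline{\mathcal A}$ be the retraining reference with the same noise law added. The noise level is fixed in advance, so $\overline{\mathcal A}$ does not depend on the deleted data. Couple the student initializations. If $\varepsilon_{\rm sh}\le\kappa$, the two students are within distance $\Lambda\kappa$ before noise is added. The Gaussian mechanism (Balle & Wang, 2018) gives the claim. □

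## E PROOF OF PROPOSITION 5.6

(a) Write $\Phi^\top R=\nu W-\Xi$, where $\|\Xi\|_F\le\zeta<\nu s$. This matrix has rank $d$, so $\Phi$ has rank $d$ and $Z^+Z=W^+W$. Since $WW^+=I$,

$$Z^\top RZ^+Z=W^\top(\nu I-\Xi W^+)W.$$

Its symmetric part is $B=W^\top\Sigma W$, where $\Sigma$ is symmetric and $\|\Sigma-\nu I\|\le\zeta/s\le\nu/2$. Therefore $z(x)^\top B^+z(x')=\varphi(x)^\top\Sigma^{-1}\varphi(x')$.

The shadow problem is thus equivalent to training a head $A$ on the true features with penalty $\frac12\operatorname{tr}(A^\top\Sigma A)$. This objective is $\nu/2$-strongly convex, and its gradient at $W_{\mathcal D_r}$ is $(\Sigma-\nu I)W_{\mathcal D_r}$. The bound follows.

(b) With unit-norm features, each sample loss is $\sqrt2$-Lipschitz and $\frac12$-smooth. An SGD step with $\alpha_t<2$ is the identity plus a smooth contraction, so it is a diffeomorphism. Conditionally on the sample order, the final head $W$ has a density. It therefore has rank $d$ almost surely.

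Solve the linear equations $z(x_i)^\top Fz(x_i)=1$ for a symmetric matrix $F$. By the spanning assumption, they are equivalent to $WFW^\top=I$, which has a solution because $W$ has rank $d$. Every solution satisfies

$$z(x_i)^\top Fz(x_j)=\langle\varphi(x_i),\varphi(x_j)\rangle.$$

Factoring this Gram matrix recovers the training features up to an orthogonal map. Run SGD on the recovered retained features with fresh randomness. The initialization law is invariant under orthogonal maps, and the updates commute with them. The resulting predictions therefore have exactly the law of the retrained teacher's predictions. Applying $\mathcal A_S$ completes the proof. □
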